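# Degree-Dependent Step Complexity of Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For arbitrary data in dimension $d$, known guarantees for diffusion sampling ask for about $d$ denoising steps and control the entire output law. Samplers are usually judged by much coarser statistics, such as the mean and covariance that enter the Fréchet distance. We determine how many steps such statistics need. For data in $[-1,1]^d$ and exact scores, the worst-case number of steps for polynomial statistics of degree $k$ is $d^{1-1/k}$, up to logarithms. It is polylogarithmic for the mean and $\sqrt d$ for the Fréchet distance. The upper bound is attained, for all $k$ at once, by a variant of DDPM that uses a Poisson time grid and feeds each prediction into the next denoiser call. The lower bound holds for this variant and for standard DDPM on every grid. The main tool is a bound on the KL divergence of the sampler relative to the exact diffusion, which stays informative when the two are far apart in total variation.

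## 1 Introduction

Diffusion models (Ho et al., 2020) call a neural denoiser once per time step, so the number of steps sets the cost of a sample. A few hundred steps are routinely used in dimensions above $10^5$. Convergence theory for general data requires a number of steps proportional to the dimension.

Two observations suggest that the choice of error metric accounts for part of this gap.

First, evaluation relies on low-order statistics. The Fréchet distance behind FID (Heusel et al., 2017) compares only means and covariances, and sequence models are often compared through $k$-gram frequencies.

Second, such statistics can be accurate long before the full law is. For data with i.i.d. coordinates, the sampler treats each coordinate separately. The error of an averaged statistic then does not grow with $d$, whereas the total variation error does.

Our aim is to find how much of this advantage survives when the coordinates are arbitrarily dependent.

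For general data, Benton et al. (2024) prove that $\tilde O(d/\varepsilon^2)$ steps give total variation error $\varepsilon$. Li and Yan (2025) and Chen et al. (2026) improve the dependence on $\varepsilon$. To our knowledge, $\tilde O(d)$ is also the best published guarantee for the moments of a diffusion sampler on arbitrary data. Smaller bounds use structure, such as smooth scores (Jiao et al., 2025b), small entropy (Aghapour et al., 2026), or regular densities (Stéphanovitch, 2026). Weaker metrics have been studied under further assumptions by De Bortoli et al. (2025), and for Langevin sampling by Chen et al. (2024).

In the other direction, Xun and Price (2026) show that with polynomially accurate scores, every algorithm needs $\tilde\Omega(\sqrt d)$ queries to reach Wasserstein error $c\sqrt d$. Their witness detects proximity to a large random codebook, so it leaves simple statistics undecided.

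The difficulty below $d$ steps is that the sampler can leave the typical set of the exact diffusion. Estimates made under the exact law then no longer describe it. We work under the law of the sampler itself. Our contributions are:

- In Section 3, we bound the KL divergence of the sampler relative to the exact diffusion, for arbitrary data. The bound applies to an *anchored* version of DDPM, in which each denoiser call repays, on average, the loss caused by freezing the drift.
- In Section 4, we deduce that all statistics of degree $k$ are accurate after $\tilde O(d^{1-1/k})$ steps. Statistics of $r$ linear features are accurate after $\tilde O(r)$ steps.
- In Section 5, we show that the exponent $1-1/k$ cannot be improved, either by the anchored sampler or by any choice of grid for DDPM. In particular, the Fréchet error of DDPM admits no dimension-free bound.

## 2 Preliminaries on diffusion sampling

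Let $d\ge2$ and let $p$ be any probability measure on $[-1,1]^d$. We index the noise level $\sigma$ by $t=\sigma^{-2}$ and write $\gamma_t=\mathcal N(0,I/t)$. Constants $c,C$ are absolute, and $C_k$ depends only on $k$. Define
$$
F(y,t)=\log\int e^{\langle x,y\rangle-t|x|^2/2}\,p(dx),\qquad p_{y,t}(dx)=e^{\langle x,y\rangle-t|x|^2/2-F(y,t)}\,p(dx).
$$
The mean $m(y,t)$ of $p_{y,t}$ is the optimal denoiser applied to the noisy point $y/t$. Evaluating it is equivalent to one score evaluation.

**Continuous sampling.** In these variables, the reverse diffusion is the stochastic localization process $dY_t=m(Y_t,t)\,dt+dB_t$ with $Y_0=0$ (Montanari, 2023). Its law $P_t$ on $[0,t]$ is that of $(sX+B_s)_{s\le t}$, with $X\sim p$ independent of $B$. This law has density $e^{F(Y_t,t)}$ with respect to Wiener measure. Given the path, $X$ has law $p_{Y_t,t}$.

**Discretized sampling.** A schedule consists of a grid $0=t_0<\dots<t_K=T$, with steps $h_j=t_{j+1}-t_j$, and of weights $a_j\ge0$. It may be random, independently of $B$. Starting from $Y_0=0$ and $u_{-1}=0$, set
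$$
u_j=m\big(Y_{t_j}+a_ju_{j-1},\;t_j+a_j\big),\qquad Y_t=Y_{t_j}+(t-t_j)u_j+B_t-B_{t_j}\quad(t_j\le t\le t_{j+1}). \tag{1}
$$
The output is $\hat X=u_K$, and its law is $\hat p$. From now on, $Y$ denotes this process and $Q_t$ its law on $[0,t]$.

The choice $a_j\equiv0$ is *DDPM* with the posterior variance of Ho et al. (2020). The *anchored sampler* has parameters $\theta\in(0,1]$ and $T\ge1$. With
$$
a(t)=\theta\,(t+1/d),
$$
its interior grid points form a Poisson process of intensity $(1+\theta)/a(t)$ on $(0,T)$. Its weights are $a_j=a(t_j)$ for $j<K$, and $a_K=0$. Writing $\Lambda=\log(1+dT)$, we have
$$
\mathbb EK=1+(1+1/\theta)\Lambda\le3\Lambda/\theta. \tag{2}
$$

The anchor treats the previous prediction as an extra observation of precision $a_j$, and it needs no retraining. It resembles self-conditioning (Chen et al., 2023), two-step extrapolation (Lu et al., 2022) and forward-value evaluation (Jiao et al., 2025a). Random evaluation times were used for sampling by Shen and Lee (2019) and Kandasamy and Nagaraj (2024).

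**Errors of degree $k$.** For laws $p,q$ on the cube, let
$$
D_k(p,q)=\sup\Big\{\mathbb E_pf-\mathbb E_qf:\ f\text{ a polynomial of degree}\le k,\ \ |\nabla f|\le d^{-1/2}\text{ on }[-1,1]^d\Big\}.
$$
This is the normalized Wasserstein distance $W_1/\sqrt d$, restricted to polynomial test functions. Up to a factor $C_k$, the class contains averaged coordinate moments of order $k$ and, for binary data, $k$-gram frequencies.

The Fréchet distance $\mathrm{FD}(p,q)$ is the squared $W_2$ distance between the Gaussians that have the means and covariances of $p$ and $q$. Its natural scale is $d$, and Appendix B shows that
$$
\mathrm{FD}(p,q)\le6d\,D_2(p,q). \tag{3}
$$

**Other sources of error.** Starting at $t=0$ removes initialization error. We assume an exact denoiser, except in a remark in Section 3.

## 3 Control of the reverse KL error

The usual Girsanov argument bounds $\mathrm{KL}(P_t\|Q_t)$. Once that quantity is much larger than one, it says little about typical outputs of the sampler. The opposite divergence remains useful when it is large, because every event $E$ satisfies
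$$
Q_t(E)\le\frac{\mathrm{KL}(Q_t\|P_t)+\log 2}{\log(1/P_t(E))}.
$$

**Theorem 1** (Reverse KL error, proof in Appendix A). *For every $p$ on $[-1,1]^d$ and every $t\le T$, the anchored sampler satisfies*
$$
\mathrm{KL}(Q_t\|P_t)\le\tfrac12\,d\,a(t).
$$

The proof follows the log-likelihood of the anchored posterior. Let $u$ be the current prediction and $M$ the value that a new call would return. While $u$ is frozen, its staleness costs $(1+\theta)|M-u|^2/2$ per unit time. A call recovers at least $a(t)|M-u|^2/2$. The Poisson intensity makes these two terms cancel, so we never need to estimate $|M-u|$ or any derivative of the denoiser.

**Inexact denoisers.** Suppose that call $j$ returns a point of the cube with error $e_j$. The bound then increases by $\frac12\mathbb E\sum_{t_j\le t}a_j|e_j|^2$. If $|e_j|^2\le\theta d$, this term is at most $d\,a(t)$, and Theorem 2 below holds with larger constants.

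## 4 Explicit bounds for low-degree statistics

Theorem 1 at the final time alone does not control moments. Dropping one of two equally likely modes costs only $\log2$ in this divergence. We therefore use the theorem at all noise levels. Let
$$
q_t=\mathbb E\,[\,p_{Y_t,t}\,]
$$
be the law obtained by running the sampler until time $t$ and finishing with the exact diffusion.

**Proposition 1** (Stability across noise levels, proof in Appendix B). *For the anchored sampler and $0<t\le s\le T$:*

*(i) $W_1(p,q_t)\le d\sqrt{a(t)}$.*

*(ii) $W_2(q_t*\gamma_t,\ q_s*\gamma_t)\le2\sqrt{d\,a(s)/t}$.*

*(iii) $W_2(q_T,\hat p)\le\sqrt d\,\big(T^{-1/2}+\sqrt{2\theta}\big)$.*

A statistic of degree $k$ becomes readable through the noise at about $t=d^{-1/k}$. Part (i) keeps the whole law accurate until then. Part (ii) prevents later steps from altering what is already readable. Part (iii) also shows that the output lies near the support of $p$.

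**Theorem 2** (Upper bounds, proof in Appendix B). *For every $p$ on $[-1,1]^d$, the anchored sampler satisfies the following.*

*(i) For every $k\ge1$,*
$$
D_k(p,\hat p)\le C_k\,\Lambda^{(k+1)/2}\sqrt{\theta\,d^{1-1/k}}+T^{-1/2}.
$$

*(ii) For every $r\times d$ matrix $A$ with orthonormal rows,*
$$
d^{-1/2}\,W_1(A_\#p,A_\#\hat p)\le C(\theta r)^{1/4}+C\Lambda\sqrt\theta+T^{-1/2}.
$$

**Step counts.** Let $\varepsilon\in(0,1)$ and $T=4/\varepsilon^2$. By (2) and part (i), a suitable $\theta$ gives $D_k(p,\hat p)\le\varepsilon$ with
$$
\mathbb EK\le C_k\,d^{1-1/k}\,\varepsilon^{-2}\log^{k+2}(d/\varepsilon).
$$
At fixed accuracy, the mean thus needs polylogarithmically many steps. By (3), $\tilde O(\sqrt d/\varepsilon^2)$ steps give $\mathrm{FD}(p,\hat p)\le\varepsilon d$.

**Downsampled images.** Part (ii) covers nonpolynomial statistics. If $A$ is block averaging onto $r$ pixels, suitably rescaled, then the law of the downsampled image has per-pixel error $\varepsilon$ after $\tilde O(r/\varepsilon^4)$ steps. The full resolution $d$ enters only through logarithms.

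## 5 Optimality of the exponents

**Theorem 3** (Lower bound, proof in Appendix C). *Fix $k\ge2$ and let $d$ be large enough in terms of $k$. Consider DDPM on any deterministic or random grid, or the anchored sampler with any $(\theta,T)$. If*
$$
\mathbb EK\le d^{1-1/k}/\log^6d,
$$
*then some $p$ on $[-1,1]^d$ satisfies*
$$
D_k(p,\hat p)\ge\frac1{5k^2(2k+1)}.
$$
*For $k=2$, the same $p$ satisfies $\mathrm{FD}(p,\hat p)\ge10^{-4}d$.*

The hard distribution has two components of nearly equal mass. One is uniform on the cube. The other is a random codebook, drawn from a product law whose moments match the uniform law below order $k$.

The exact diffusion commits to a codeword during a brief event, at an unpredictable time before $d^{-1/k}$. A coarse grid misses this event. By the time moments of order $k$ could separate the components, the sampler has lost the codebook and follows the uniform component.

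The abrupt collapse onto one of many data points was described by Biroli et al. (2024), and Xun and Price (2026) used codebooks of hidden size for query lower bounds. Moment matching is a classical device from functional estimation (Lepski et al., 1999). Combining the two, with power-law codeword weights, produces an error that a fixed polynomial detects even though the scores are exact.

## 6 Conclusion

For the samplers studied here, the worst-case cost of a statistic is set by the noise level at which it becomes readable. This gives $d^{1-1/k}$ steps at degree $k$, up to logarithms. The linear dependence on dimension in existing guarantees appears only as $k\to\infty$.

**Limitations.** Our upper bound uses both the anchor and the random grid, and we do not know whether plain DDPM attains it. The lower bound concerns these samplers with schedules fixed before $p$, rather than all query algorithms. We have not optimized logarithms or the dependence on $\varepsilon$. Denoiser errors are measured along the sampler's own path. Finally, our Fréchet bounds are in data space and do not cover Inception features.

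## Appendix A. Proof of Theorem 1

Write $u_t=u_j$ on $[t_j,t_{j+1})$, so that $Y_t=B_t+\int_0^tu_s\,ds$. For a bounded adapted drift $u$, the KL divergence of this process relative to Wiener measure is at most $\frac12\mathbb E\int_0^t|u_s|^2ds$ (see Lehec, 2013). Since $P_t$ has density $e^{F}$,
$$
\mathrm{KL}(Q_t\|P_t)\le\tfrac12\mathbb E\int_0^t|u_s|^2ds-\mathbb EF(Y_t,t). \tag{4}
$$
Define
$$
\Psi(t,y,u)=\log\int\exp\Big(\langle x,y\rangle-\frac t2|x|^2-\frac{a(t)}2|x-u|^2\Big)p(dx)\ \le\ F(y,t).
$$
After normalization, the measure in this integral is $p_{y+a(t)u,\,t+a(t)}$. Let $X$ have this law, with mean $M$ and total variance $v=\mathbb E|X-M|^2\le d$.

**Between calls.** Differentiating under the integral gives $\nabla_y\Psi=M$, $\Delta_y\Psi=v$ and
$$
\partial_t\Psi=-\tfrac12\big(v+|M|^2\big)-\tfrac\theta2\big(v+|M-u|^2\big).
$$
Hence
$$
\big(\partial_t+u\cdot\nabla_y+\tfrac12\Delta_y\big)\Psi=\frac{|u|^2}2-\frac{1+\theta}2|M-u|^2-\frac{\theta v}2. \tag{5}
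$$

**At a call.** For any $u'$, Jensen's inequality gives
$$
\Psi(t,y,u')-\Psi(t,y,u)=\log\mathbb E\,e^{\frac{a(t)}2(|X-u|^2-|X-u'|^2)}\ge\frac{a(t)}2\big(|M-u|^2-|M-u'|^2\big). \tag{6}
$$
The sampler jumps to $u'=M$ at rate $(1+\theta)/a(t)$. The jump part of the generator is therefore at least $\frac{1+\theta}2|M-u|^2$, which cancels the middle term of (5).

**Summation.** By (6), $\Psi(0,0,u_0)\ge\Psi(0,0,0)\ge-d\,a(0)/2$. The gradient and the jumps of $\Psi$ are bounded on $[0,T]$, so Dynkin's formula applies. For $t<T$ it gives
$$
\mathbb EF(Y_t,t)\ge\mathbb E\Psi(t,Y_t,u_t)\ge\tfrac12\mathbb E\int_0^t|u_s|^2ds-\frac d2\big(a(0)+\theta t\big).
$$
The inequality between the outer terms extends to $t=T$ by continuity. Substituting it in (4) proves the theorem.

For an inexact denoiser, take $u'=M+e_j$ in (6). The remark in Section 3 then follows from $\mathbb E\sum_{t_j\le t}a_j=a(0)+(1+\theta)t$. ∎

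## Appendix B. Proofs of the upper bounds

### B.1 Proof of Proposition 1

Run the sampler until time $s$ and draw $X\sim p_{Y_s,s}$, so that $X\sim q_s$. The conditional law of $X$ given the path is the same as under $P_s$. The KL divergence between the two joint laws of $(X,Y)$ thus equals $\mathrm{KL}(Q_s\|P_s)$.

Now condition on $X$. The chain rule, data processing and Theorem 1 give, for $t\le s$,
$$
\mathrm{KL}(q_s\|p)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t/t\mid X)\,\big\|\,\mathcal N(X,I/t)\big)\le\tfrac12d\,a(s). \tag{7}
$$
The cube has diameter $2\sqrt d$, so Pinsker's inequality proves (i).

Talagrand (1996) proved that $W_2^2(q,\mathcal N(x,I/t))\le\frac2t\mathrm{KL}(q\|\mathcal N(x,I/t))$ for every law $q$. Applied to (7), this gives
$$
\mathbb E\,W_2^2\big(\mathrm{Law}(Y_t/t\mid X),\ \mathcal N(X,I/t)\big)\le d\,a(s)/t. \tag{8}
$$
Averaging over $X$ yields $W_2^2(\mathrm{Law}(Y_t/t),\,q_s*\gamma_t)\le d\,a(s)/t$. The same bound with $s=t$ and the triangle inequality prove (ii).

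For (iii), take $s=t=T$. Since $\hat X=\mathbb E[X\mid Y_T]$, inequality (8) gives
$$
\|X-\hat X\|_{L^2}\le\|X-Y_T/T\|_{L^2}\le\sqrt{d/T}+\sqrt{d\,a(T)/T}.
$$
Finally, $a(T)\le2\theta T$. ∎

### B.2 Removing the noise from a polynomial

The next lemma uses the Hermite correction familiar from moment estimation in Gaussian mixtures (Wu and Yang, 2020).

**Lemma 1.** *For laws $q,q'$ on the cube and $t>0$,*
$$
D_k(q,q')\le C_k\Big(1+\frac{\log d}t\Big)^{(k-1)/2}\,\frac{W_2(q*\gamma_t,\,q'*\gamma_t)}{\sqrt d}.
$$

*Proof.* Let $f$ be admissible in the definition of $D_k$. We first show that
$$
|\nabla f(z)|\le C_k\,d^{-1/2}(1+\|z\|_\infty)^{k-1}\qquad(z\in\mathbb C^d). \tag{9}
$$
Write $z=b(x+ix')$, with $b=1+\|z\|_\infty$ and $x,x'$ in the cube. The vector-valued polynomial $(\alpha,\beta)\mapsto\nabla f((\alpha x+\beta x')/2)$ has degree at most $k-1$ and norm at most $d^{-1/2}$ on $[-1,1]^2$. By interpolation on a fixed grid, its coefficients have norm at most $C_kd^{-1/2}$. Evaluating it at $(2b,2ib)$ proves (9).

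Let $G,G'$ be independent with law $\gamma_t$, and define the real polynomial $f_t(x)=\mathbb Ef(x+iG)$. The coordinates of $G'+iG$ are independent and rotation invariant in $\mathbb C$. Every nonconstant monomial in them has mean zero, so $\mathbb Ef_t(x+G')=f(x)$.

For an optimal coupling $(V,V')$ of $q*\gamma_t$ and $q'*\gamma_t$, independent of $G$, we obtain
$$
\mathbb E_qf-\mathbb E_{q'}f=\mathbb E[f_t(V)-f_t(V')]\le\frac{C_k}{\sqrt d}\,\mathbb E\Big[|V-V'|\,\big(1+\|V\|_\infty+\|V'\|_\infty+\|G\|_\infty\big)^{k-1}\Big].
$$
Each of the three maxima has $L^{2k}$ norm at most $1+C_k\sqrt{\log d/t}$. The Cauchy–Schwarz inequality concludes the proof. ∎

### B.3 Proof of Theorem 2

Fix $s_0\in[1/d,T]$ and set $s_l=\min(2^ls_0,T)$. This sequence reaches $T$ after $n\le C\Lambda$ steps. We have $a(s_0)\le2\theta s_0$ and $a(s_{l+1})\le3\theta s_l$. Proposition 1 then gives
$$
\frac{W_1(p,q_{s_0})}{\sqrt d}\le\sqrt{2\theta ds_0},\qquad\frac{W_2(q_{s_l}*\gamma_{s_l},\,q_{s_{l+1}}*\gamma_{s_l})}{\sqrt d}\le2\sqrt{3\theta}. \tag{10}
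$$
We apply the triangle inequality along $p,q_{s_0},\dots,q_{s_n},\hat p$.

**Part (i).** We use $D_k\le W_1/\sqrt d$ for the first and last links, and Lemma 1 for the others:
$$
D_k(p,\hat p)\le\sqrt{2\theta ds_0}+C_k\Lambda\sqrt\theta\Big(1+\frac{\log d}{s_0}\Big)^{(k-1)/2}+\sqrt{2\theta}+T^{-1/2}.
$$
The choice $s_0=d^{-1/k}$ gives $ds_0=s_0^{-(k-1)}=d^{1-1/k}$, which proves (i).

**Part (ii).** Convolution with $\gamma_t$ moves a projected law by at most $\sqrt{r/t}$ in $W_1$. After normalization, link $l$ thus costs at most $2\sqrt{3\theta}+2\sqrt{r/(ds_l)}$. These costs sum to at most $C\Lambda\sqrt\theta+C\sqrt{r/(ds_0)}$, and they are absent if $s_0=T$. Taking $s_0=\min\big(T,\sqrt{r/\theta}/d\big)$ proves (ii). ∎

### B.4 Proof of (3)

Let $b,b'$ be the means and $\Sigma,\Sigma'$ the covariances of $p,q$. Let $\|\cdot\|_1$ be the trace norm.

Linear test functions give $|b-b'|\le\sqrt d\,D_2$. Both $|b-b'|^2$ and $\|bb^\top-b'b'^\top\|_1$ are therefore at most $2dD_2$. The test functions $x^\top Ax/(2d)$, with $A$ symmetric and $\|A\|_{\rm op}\le1$, show that the second-moment matrices differ by at most $2dD_2$ in trace norm. Hence $\|\Sigma-\Sigma'\|_1\le4dD_2$.

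To conclude, combine $\mathrm{FD}\le|b-b'|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ with the inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_1$ of Powers and Størmer (1970). ∎

## Appendix C. Proof of Theorem 3

Limits are taken as $d\to\infty$ with $k$ fixed, uniformly over the samplers in the statement. Set
$$
t_*=d^{-1/k}/\log d,\qquad S=c_0\,d\,t_*,
$$
where the absolute constant $c_0\in(0,1]$ is chosen in Section C.5.

### C.1 Reduction to a regular schedule

Let $J=\max\{j:t_j\le t_*\}$ and $w_j=(h_j+a_j+a_{j+1})^2/h_j$. We claim that, with probability tending to one,
$$
K\le\frac{d\,t_*}{\log^4d},\qquad a_j\le t_j+t_*\ \text{ for all }j,\qquad\sum_{j<J}w_j\le t_*\log^{3/2}d. \tag{11}
$$
The first property follows from Markov's inequality, and the second from $1/d\le t_*$. For DDPM, the sum in the third equals $t_J\le t_*$.

For the anchored sampler and $j<J$, we have $a_{j+1}=a_j+\theta h_j$, so $w_j\le8h_j+8a_j^2/h_j$. Given $t_j$, the gap $h$ to the next Poisson point has density at most $2/a_j$. The probability that some gap with $t_j\le t_*$ is shorter than $a_j/d$ is thus at most $2\mathbb EK/d\to0$. Moreover,
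$$
\mathbb E\big[a_j^2h^{-1}\mathbf 1_{h\ge a_j/d}\mid t_j\big]\le a_j(1+2\log d),\qquad\mathbb E\sum_{t_j\le t_*}a_j\le3t_*.
$$
Markov's inequality gives the third property. In Sections C.4 and C.5, we condition on a schedule satisfying (11).

### C.2 The data

Let $U$ be uniform on $[-1,1]$ and let $L_k$ be the Legendre polynomial of degree $k$. It is orthogonal to all polynomials of lower degree, and $\mathbb EL_k(U)^2=1/(2k+1)$. On $[-1,1]$, we have $|L_k|\le1$ and $|L_k'|\le k^2$.

Set $\epsilon_i=(-1)^i$, except that $\epsilon_d=0$ when $d$ is odd, so that $\sum_i\epsilon_i=0$. Let $\mu$ be uniform on the cube, and define
$$
\nu(dx)=\prod_i\big(1+\epsilon_iL_k(x_i)\big)\,\mu(dx),\qquad f(x)=\frac1{k^2d}\sum_i\epsilon_iL_k(x_i).
$$
The function $f$ is admissible for $D_k$. It satisfies $\mathbb E_\mu f=0$ and $\mathbb E_\nu f\to1/(k^2(2k+1))$.

Let $\Pi$ be a Poisson process on $[0,S]\times[-1,1]^d$ with intensity $S^{-1}e^s\,ds\,\nu(dx)$. Define
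$$
\pi=\sum_{(s,x)\in\Pi}e^{-s}\delta_x,\qquad p=\frac{\mu+\pi}{1+|\pi|},
$$
where $|\pi|$ is the total mass. For $|\varphi|\le1$, the integral $\int\varphi\,d\pi$ has mean $\mathbb E_\nu\varphi$ and variance at most $1/S$. Therefore, in probability,
$$
|\pi|\to1,\qquad\mathbb E_pf\to\frac1{2k^2(2k+1)}. \tag{12}
$$

### C.3 Comparison of the denoisers

Write $m_\mu,m_\nu,m_p$ for the three denoisers. For a fixed $(y,\tau)$, let $\ell(x)$ be $e^{\langle x,y\rangle-\tau|x|^2/2}$ divided by its integral under $\mu$, and let $\rho=\int\ell\,d\nu$.

**Lemma 2.** *(i) For each coordinate, $|m_\nu(y,\tau)_i-m_\mu(y,\tau)_i|\le C_k(|y_i|+\sqrt\tau)^{k-1}$.*

*(ii) At $(y,\tau)$, we have $|m_p-m_\mu|\le|m_\nu-m_\mu|+R$ for a random variable $R=R(y,\tau,\Pi)\ge0$. If $|y|\le\sqrt d$ and $\tau\le1$, then*
$$
\mathbb E_\Pi R\le C(1+\rho)\frac{\sqrt d\,\log d}S.
$$

*Proof.* (i) Put $b=|y_i|+\sqrt\tau$. The claim is trivial if $b>1$. Otherwise, expand $e^{y_ix-\tau x^2/2}$ in powers of $x$. The coefficients of degree at least $n$ have total absolute value at most $e^{3/2}b^n$.

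By orthogonality, the one-dimensional normalizing constants under $\mu$ and $\nu$ differ by $O(b^k)$. The unnormalized first moments differ by $O(b^{k-1})$. Both normalizing constants are at least $e^{-3/2}$, which proves (i).

(ii) Give the atom $(s,x)$ the weight $\lambda=e^{-s}\ell(x)$. Then
$$
m_p-m_\mu=\frac{\sum\lambda\,(x-m_\mu)}{1+\sum\lambda}.
$$
Splitting $x-m_\mu=(x-m_\nu)+(m_\nu-m_\mu)$ shows that we may take
$$
R=2\sqrt d\sum_{\lambda>1/d}\min(\lambda,1)+|V|,\qquad V=\sum_{\lambda\le1/d}\lambda\,(x-m_\nu).
$$
Changing variables from $s$ to $\lambda$ in the intensity gives, for $\varphi\ge0$,
$$
\mathbb E\sum\varphi(\lambda)\le\frac\rho S\int_0^\infty\varphi(\lambda)\,\frac{d\lambda}{\lambda^2}.
$$
The first term of $R$ therefore has mean at most $2\sqrt d\,\rho(1+\log d)/S$. The variance formula for Poisson sums and $S\le d$ give $\mathbb E|V-\mathbb EV|^2\le4\rho/S\le4\rho d/S^2$.

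It remains to bound $\mathbb EV$. We have
$$
\mathbb EV=\rho\,\mathrm{Cov}_{\nu_{y,\tau}}\big(X,\chi(X)\big),\qquad\chi(x)=\frac1S\int_0^S\mathbf 1\{e^{-s}\ell(x)\le1/d\}\,ds.
$$
The law $\nu_{y,\tau}$ is a product measure on the cube. Its covariance is thus at most $I$, and
$$
\mathrm{Var}(\log\ell)\le\sum_i(|y_i|+\tau/2)^2\le4d.
$$
Since $\chi$ is a $1/S$-Lipschitz function of $\log\ell$, we get $\mathrm{Var}\,\chi\le4d/S^2$. Hence $|\mathbb EV|\le2\rho\sqrt d/S$. ∎

### C.4 Coupling before time $t_*$

Let $Z_j=Y_{t_j}+a_ju_{j-1}$ and $\tau_j=t_j+a_j$ be the arguments of call $j$. By (1), $Z_0=0$ and
$$
Z_{j+1}=Z_j+(h_j+a_{j+1})u_j-a_ju_{j-1}+B_{t_{j+1}}-B_{t_j}. \tag{13}
$$
The *reference run* is the sampler applied to the data $\mu$. It is independent of $\Pi$, and its coordinates are i.i.d. Along it, set $\Delta_j=(m_p-m_\mu)(Z_j,\tau_j)$, and let $\rho_j,R_j$ be the quantities of Lemma 2. Put $\Delta_{-1}=0$ and $R_{-1}=0$.

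For $j\le J$, we have $\tau_j\le3t_*$ and $|Z_{j,i}|\le\sup_{t\le t_*}|B_{t,i}|+3t_*$. So $|Z_j|\le\sqrt d$ for all these $j$, with probability tending to one. Lemma 2 also provides a single random variable $H$ such that
$$
|\Delta_j|\le H+R_j\quad(j\le J),\qquad\mathbb EH^2\le C_k\,d\,t_*^{k-1}.
$$

Next, $\rho_j=\prod_i(1+\epsilon_i\phi_i)$, where $\phi_i\in[-1,1]$ is the mean of $L_k(x_i)$ under $\mu_{Z_j,\tau_j}$. The $\phi_i$ are i.i.d., so
$$
\mathbb E\rho_j=\big(1-(\mathbb E\phi_1)^2\big)^{\lfloor d/2\rfloor}\le1.
$$
Consequently $\mathbb E[R_j\mathbf 1_{|Z_j|\le\sqrt d}]\le C\sqrt d\log d/S$. Since $K\log d/S\to0$,
$$
d^{-1/2}\max_{j\le J}|\Delta_j|\to0\quad\text{in probability.} \tag{14}
$$

Given $\Pi$, compare the laws of $(Z_0,\dots,Z_J)$ for the data $p$ and $\mu$. By (13), their log-likelihood ratio under the reference run is $N-\mathcal V/2$. Here $N$ is the final value of a martingale with predictable variation
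$$
\mathcal V=\sum_{j<J}\frac{|(h_j+a_{j+1})\Delta_j-a_j\Delta_{j-1}|^2}{h_j}.
$$
The triangle inequality gives
$$
\sqrt{\mathcal V}\le H\Big(\sum_{j<J}w_j\Big)^{1/2}+\sum_{j<J}\sqrt{w_j}\,(R_j+R_{j-1}).
$$
By (11), the first term has second moment at most $C_k\,d\,t_*^k\log^{3/2}d=C_k\log^{3/2-k}d\to0$. On the event that all $|Z_j|\le\sqrt d$, the second term has mean at most
$$
C\sqrt{K\,t_*\log^{3/2}d}\;\frac{\sqrt d\,\log d}S\le C\log^{-1/4}d\to0.
$$
So $\mathcal V\to0$ in probability.

Stopping the martingale just before its predictable variation exceeds $\eta$ gives $\mathbb P(|N|>\eta^{1/4})\le\eta^{1/2}+\mathbb P(\mathcal V>\eta)$. The likelihood ratio therefore tends to one in probability. The total variation distance, averaged over $\Pi$, tends to zero.

We can thus couple the two runs so that $Z_0,\dots,Z_J$ coincide with probability tending to one. After time $t_J$, we give them the same Brownian increments.

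### C.5 Stability after time $t_*$

Fix $j>J$. Write $t=t_j$ and $\tau=\tau_j\in[t,3t]$, and let $z$ be the value of $Z_j$ in the reference run. Define
$$
g(x)=\langle x,z\rangle-\tfrac\tau2\big(|x|^2-d/3\big).
$$

**The uniform component has large likelihood.** Let $\psi(y,\tau)=\log\mathbb Ee^{yU-\tau(U^2-1/3)/2}$. This function is convex, and it vanishes with its gradient at the origin. Its Hessian is uniformly positive definite on the unit disc. Hence $\psi\ge c\min(b^2,b)$, where $b=\sqrt{y^2+\tau^2}$.

Outside an event of probability $Ce^{-cd}$, we have $|B_t|^2\le2dt$, and at least $d/4$ coordinates satisfy $|B_{t,i}|\ge\sqrt t$. Recall that $|z_i-B_{t,i}|\le3t$. If $t<1/36$, those coordinates have $|z_i|\ge\sqrt t/2$. If $t\ge1/36$, we use $b\ge t$ instead. In both cases, for an absolute $c_1>0$,
$$
\log\int e^g\,d\mu=\sum_i\psi(z_i,\tau)\ge c_1dt,\qquad|z|^2+d\tau^2\le Cd(t+t^2). \tag{15}
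$$

**Every codeword has small likelihood.** Since $k\ge2$ and $\sum_i\epsilon_i=0$, we have $\mathbb E_\nu g=0$. Hoeffding's inequality and (15) give
$$
\nu(g>c_1dt/2)\le e^{-cdt/(1+t)}\le e^{-2S},
$$
provided $c_0$ is small enough. The codebook is independent of $z$ and has at most $e^S$ atoms on average. We take a union bound over the at most $d$ indices $j>J$. With probability tending to one, at each of them (15) holds and every codeword satisfies $g(x)\le c_1dt/2$.

**Induction.** Work on this event, on the coupling event, and on $\{|\pi|\le2\}$. Mark the two runs by superscripts and set
$$
\delta_j=\max\Big(|Y^p_{t_j}-Y^\mu_{t_j}|/t_j,\ \ |u^p_{j-1}-u^\mu_{j-1}|\Big).
$$
If $J<K$, then $Z^p_J=Z^\mu_J$ and $a_J\le2t_{J+1}$ give $\delta_{J+1}\le2|\Delta_{J-1}|+|\Delta_J|$. By (14), this is $o(\sqrt d)$ in probability.

Suppose that $\delta_j\le c_1\sqrt d/24$. We have $|Z_j^p-z|\le\tau\delta_j$, so replacing $z$ by $Z_j^p$ changes $g$ by at most $c_1dt/8$ on the cube. At $(Z^p_j,\tau)$, the posterior odds of $\pi$ against $\mu$ are then at most $2e^{-c_1dt/4}$.

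A Gaussian of covariance $I/\tau$ conditioned on a convex set has covariance at most $I/\tau$ (Brascamp and Lieb, 1976). So $m_\mu(\cdot,\tau)$ is $1/\tau$-Lipschitz, and
$$
|u_j^p-u_j^\mu|\le\delta_j+4\sqrt d\,e^{-c_1dt_*/4}.
$$
By (1), the difference of $Y/t$ at time $t_{j+1}$ is a convex combination of its previous value and of $u_j^p-u_j^\mu$. Thus $\delta_{j+1}$ obeys the same bound.

The added terms sum to $o(1)$ over at most $d$ steps, so the induction continues until $j=K$. We obtain
$$
d^{-1/2}\,|\hat X^p-\hat X^\mu|\to0\quad\text{in probability.} \tag{16}
$$
If $J=K$, then (16) follows directly from (14).

### C.6 Conclusion of the proof

Schedules that violate (11) have vanishing probability, and $f$ is bounded and $d^{-1/2}$-Lipschitz on the cube. So (16) gives $\mathbb E|f(\hat X^p)-f(\hat X^\mu)|\to0$. Together with (12),
$$
\big|\mathbb Ef(\hat X^\mu)-\mathbb E_\mu f\big|+\mathbb E_\Pi\Big|\mathbb E[f(\hat X^p)\mid\Pi]-\mathbb E_pf\Big|\ge\frac1{2k^2(2k+1)}-o(1).
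$$
For large $d$, either $\mu$ or some realization of $p$ therefore has error at least $1/(5k^2(2k+1))$ on $f$.

For $k=2$, we have $f(x)=\sum_i\epsilon_i(3x_i^2-1)/(8d)$, and the error is at least $1/100$. Let $\alpha_i,\hat\alpha_i\in[0,1]$ be the second moments of coordinate $i$ under the data and under the output. Then $\sum_i|\alpha_i-\hat\alpha_i|\ge8d/300$. Applying the triangle inequality in $L^2$ to each coordinate of any coupling of the two Gaussians gives
$$
\mathrm{FD}\ge\sum_i\big(\sqrt{\alpha_i}-\sqrt{\hat\alpha_i}\big)^2\ge\frac1{4d}\Big(\sum_i|\alpha_i-\hat\alpha_i|\Big)^2\ge10^{-4}d.\qquad∎
$$
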